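# Functional Adjoint Sampling Without an Energy: Steady States of Non-Reversible SPDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Functional Adjoint Sampler (FAS) is derived for Gibbs measures on a Hilbert space, but its training loop reads only a force field. We ask what it samples when that force is not a gradient. With a stationary Ornstein–Uhlenbeck reference, the steady state of the stochastic PDE driven by the force is an exact fixed point, although this measure generally has no known energy. With the original reference, started from a point, this fails for every noise schedule and horizon once the linear drift has two distinct eigenvalues. We then show that restarting from the noised buffer at a suitable random horizon makes training converge. For every clipped force, however large, each round contracts relative entropy by an explicit dimension-free factor. Under a log-Sobolev inequality the number of rounds is polynomial, and under a Poincaré inequality and a warm start the guarantee extends to unbounded forces. Regression error is measured only on the sampler's own data.

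## 1. Introduction

Adjoint-based diffusion samplers learn to draw from a Gibbs distribution by regressing on energy gradients evaluated at their own samples (Havens et al., 2025). The Functional Adjoint Sampler (FAS; Park et al., 2025) carries this construction to function spaces. Its reference process is a stochastic heat equation, and its regression label is the energy gradient smoothed by the heat semigroup.

The derivation of FAS rests on optimal control, so it needs an energy to serve as terminal cost. The algorithm needs only a vector field. Its implementation even clips that field, and a clipped gradient is usually no longer a gradient. This suggests a question:

> What does FAS sample when it is given a force that has no potential?

The natural candidate is the steady state of

$$dX_t=[\mathcal A X_t+F(X_t)]\,dt+\sqrt2\,dW^Q_t. \tag{1}$$

Such measures describe randomly forced fluids and non-reciprocal reaction–diffusion systems. They come with neither an unnormalized density nor a score, so energy-based diffusion samplers do not apply to them.

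We show that FAS reaches these measures after two changes: a stationary reference and a random horizon. Our contributions are the following.

- **Exactness.** Steady states of (1) are fixed points of the FAS regression, and the excess loss bounds the sampling error (Theorem 3.1). The force may lie outside the Cameron–Martin space of the noise.
- **Obstructions.** The point-started reference is biased for every schedule (Proposition 3.2). A stationary reference alone does not ensure convergence (Example 3.3).
- **Global convergence.** With a random horizon, relative entropy contracts in every round, with no smallness or smoothness assumption on the clipped force (Theorem 3.4). Theorem 3.5 treats unbounded forces.

**Notation.** Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $(\phi_i)$. Assume $\mathcal A\phi_i=-\lambda_i\phi_i$ and $Q\phi_i=q_i\phi_i$, where $0<\lambda_1\le\lambda_2\le\cdots$, $q_i>0$ and $\sum_i q_i/\lambda_i<\infty$. Put $\Lambda=-\mathcal A$. Gradients, dot products and covariances refer to the coordinates $x_i=\langle x,\phi_i\rangle/\sqrt{q_i}$. Thus $|x|=(\sum_i x_i^2)^{1/2}\in[0,\infty]$ is the Cameron–Martin norm of the noise. We write $\mathrm{TV}(\mu,\pi)=\sup_E|\mu(E)-\pi(E)|$.

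## 2. Preliminaries

**Steady states.** For $F=0$, equation (1) has generator $L=\Delta-\Lambda x\cdot\nabla$, semigroup $P_\tau$ and reversible law $\nu=\mathcal N(0,\Lambda^{-1})$. A *force* is a sequence $F=(F_i)$ of Borel functions on $\mathcal H$. A probability measure $\pi$ is a *steady state* of $F$ if $x_i\in L^1(\pi)$ and $F_i\in L^2(\pi)$ for all $i$, and

$$\int(L\varphi+F\cdot\nabla\varphi)\,d\pi=0 \tag{2}$$

for every $\varphi\in C_b^2$ depending on finitely many coordinates. By Itô's formula, invariant laws of (1) with these moments are steady states.

**FAS with a stationary reference.** Let $\tau$ denote the time remaining before the output. For $X\sim\mu$, put

$$Y_\tau=e^{-\tau\Lambda}X+\xi_\tau,\qquad \xi_\tau\sim\mathcal N\big(0,(1-e^{-2\tau\Lambda})\Lambda^{-1}\big),$$

with $\xi_\tau$ independent of $X$. Write $\mu_\tau$ for the law of $Y_\tau$, and set $\mu_\infty=\nu$. By reversibility, $Y_\tau$ is a sample of the stationary reference conditioned to end at $X$. No Radon–Nikodým correction is needed. The FAS loss and its minimizer are

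$$\mathcal L_\mu(v)=\int_0^\infty\mathbb E\,\big|v_\tau(Y_\tau)-e^{-\tau\Lambda}F(X)\big|^2d\tau,\qquad v^\mu_\tau(y)=\mathbb E\big[e^{-\tau\Lambda}F(X)\mid Y_\tau=y\big]. \tag{3}$$

The sampler runs

$$dZ_t=[\mathcal AZ_t+2v_{-t}(Z_t)]\,dt+\sqrt2\,dW^Q_t,\qquad -T\le t\le0. \tag{4}$$

For $F=-QD_xU$, these are the regression and controlled equation of Park et al., with $\sigma_t=\sqrt2$ and $\alpha=\sqrt2\,Q^{-1/2}v$.

**Envelopes and clipping.** An *envelope* is a smooth function $M>0$ on $(0,\infty)$ with

$$\kappa:=\int_0^\infty M(\tau)^2\,d\tau<\infty .$$

A Borel control is *$M$-bounded* if $|v_\tau|\le M(\tau)$ everywhere. A force is *$M$-bounded* if $|e^{-\tau\Lambda}F|\le M(\tau)$ everywhere. In that case we choose $v^\mu$ to be $M$-bounded.

For an $M$-bounded control, Girsanov's theorem defines a unique weak solution of (4). Let $\mathsf K^v_T\eta$ be the law of $Z_0$ when $Z_{-T}\sim\eta$. We define $\mathsf K^v_\infty\nu$ by the Girsanov transform of the stationary reference on $(-\infty,0]$.

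Clipping produces envelopes. Fix $\beta\in[0,\frac12)$ and a level $C$, and suppose $N=|\Lambda^{-\beta}F|$ is finite. Then

$$\bar F=F\min(1,C/N)\quad\text{is $M$-bounded for}\quad M(\tau)=C\tau^{-\beta}e^{-\lambda_1\tau/2}. \tag{5}$$

For example, take the Dirichlet Laplacian on an interval and $Q=\Lambda^{-s}$ with $\frac12<s<1$. With $\beta=s/2$, this is clipping in the ordinary $L^2$ norm. It applies to the Burgers force $F(x)=-x\,\partial_ux$ on $H^1_0$, extended by zero.

**Functional inequalities.** For $0<\gamma\le\lambda_1$, we say that $\pi$ satisfies $\mathrm{LSI}(\gamma)$ or $\mathrm{PI}(\gamma)$ if, respectively,

$$\mathrm{Ent}_\pi(\varphi^2)\le\frac2\gamma\int|\nabla\varphi|^2d\pi\qquad\text{or}\qquad\mathrm{Var}_\pi(\varphi)\le\frac1\gamma\int|\nabla\varphi|^2d\pi$$

for the test functions in (2). Neither requires reversibility; see Da Prato et al. (2002) for dissipative examples.

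## 3. Adjoint Sampling of Steady States

All proofs are in Appendix A.

### 3.1 Steady States Are Fixed Points

For a non-gradient force, $v^\pi$ is generally not a score, and (4) is not the time reversal of the noising process. It nevertheless has the right marginals.

**Theorem 3.1 (Exactness).** *Let $\pi$ be a steady state of any force $F$. For every $M$-bounded control $v$ and every $T\in(0,\infty]$,*

$$\mathrm{KL}\big(\pi\,\|\,\mathsf K^v_T\pi_T\big)\le\int_0^T\!\!\int|v_\tau-v^\pi_\tau|^2\,d\pi_\tau\,d\tau. \tag{6}$$

*In particular, if $F$ is $M$-bounded, then $\mathsf K_T^{v^\pi}\pi_T=\pi$ for every $T$, and $\mathsf K^{v^\pi}_\infty\nu=\pi$.*

If $\int|\Lambda^{-1/2}F|^2d\pi<\infty$ and $T=\infty$, the right side is the excess loss $\mathcal L_\pi(v)-\mathcal L_\pi(v^\pi)$. Taking $v=0$ gives

$$\mathrm{KL}(\pi\|\nu)\le\tfrac12\int|\Lambda^{-1/2}F|^2d\pi. \tag{7}$$

Constant forces give equality, so the constant in (6) is optimal.

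### 3.2 Two Obstructions

Park et al. use the reference $dX_t=\mathcal AX_t\,dt+\sigma_t\,dW^Q_t$ on $[0,T]$, started from a point, which we take to be $0$. Let $\nu^0_T$ be its terminal law. One exact round of their algorithm with force $F$ adds the drift

$$\sigma_t^2\,e^{-(T-t)\Lambda}\,\mathbb E\Big[\Big(F-\nabla\log\frac{d\nu^0_T}{d\nu}\Big)(X_T)\,\Big|\,X_t\Big], \tag{8}$$

where $X_T$ comes from the buffer and $X_t$ from the reference bridge.

**Proposition 3.2 (The point-started reference is biased).** *Consider two modes with $\lambda_1\ne\lambda_2$. For every $T<\infty$ and every continuous positive schedule on $[0,T]$, there is a smooth compactly supported force whose steady state is not a fixed point of (8).*

The error found in the proof vanishes when $\lambda_1=\lambda_2$. It comes from the Laplacian in the reference, which is the feature that distinguishes FAS from Adjoint Sampling.

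**Example 3.3 (Exactness does not give convergence).** Take two modes with $\lambda_1=\lambda_2=1$, identify them with $\mathbb C$, and let $F(z)=i\omega z$ with $\omega\neq0$. The steady state is $\nu$. An exact round of (3)–(4), in the limit $T\to\infty$, sends $\mathcal N(a,I)$ to $\mathcal N(a',I)$ with

$$a'=\Big(e^{i\omega}-\frac{e^{i\omega}-1}{i\omega}\Big)a .$$

If $e^{i\omega}=1$, every translate of $\nu$ is a fixed point. If $e^{i\omega}=-1$, every nonzero mean diverges.

### 3.3 Random Horizons and Global Convergence

The remedy is to choose the horizon at random, with a hazard rate proportional to the squared envelope:

$$k(\tau)=192\,M(\tau)^2,\qquad S(\tau)=\exp\Big(-\int_0^\tau k\Big).$$

> **Algorithm 1 (FAS with a random horizon).** The inputs are an $M$-bounded force $\bar F$ and a buffer law $\mu^0$. In round $n$, with $\mu=\mu^n$:
>
> 1. Fit an $M$-bounded control $v$ to the loss (3), using $\bar F$ in the labels.
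> 2. For each new sample, independently draw $T\in(0,\infty]$ with $\mathbb P(T>\tau)=S(\tau)$.
> 3. Noise a buffer sample to level $T$ and run (4).
>
> The new buffer law is $\mu^{n+1}=\mathbb E_T[\mathsf K^v_T\mu_T]$.

The event $T=\infty$ means starting from Gaussian noise. We allow an imperfect fit and assume only that, in each round,

$$\int_0^\infty S(\tau)\int|v_\tau-v^\mu_\tau|^2\,d\mu_\tau\,d\tau\le\varepsilon. \tag{9}$$

The left side is at most the excess loss on the sampler's own buffer. Define

$$\rho_\gamma=\int_0^\infty k(\tau)S(\tau)e^{-\gamma\tau}d\tau,\qquad\text{so that}\qquad\rho_\gamma\le\rho_0=1-e^{-192\kappa}<1 .$$

**Theorem 3.4 (Global convergence).** *Let $F=\bar F$ be any $M$-bounded force.*

*(a) It has exactly one steady state $\pi$, and $\mathrm{KL}(\nu\|\pi)\le\kappa$.*

*(b) Take $\gamma=0$, or any $\gamma$ for which $\pi$ satisfies $\mathrm{LSI}(\gamma)$. Then*

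$$\mathrm{KL}(\mu^{n+1}\|\pi)\le\rho_\gamma\,\mathrm{KL}(\mu^n\|\pi)+16\varepsilon .$$

*Hence, from $\mu^0=\nu$,*

$$\mathrm{KL}(\mu^n\|\pi)\le\kappa\rho_\gamma^n+\frac{16\varepsilon}{1-\rho_\gamma}.$$

*(c) A control fitted on an accurate buffer samples $\pi$ directly from Gaussian noise. For every law $\mu$ and every $M$-bounded $v$,*

$$\mathrm{KL}(\pi\|\mathsf K^v_\infty\nu)\le\mathcal L_\mu(v)-\mathcal L_\mu(v^\mu)+8\kappa\,\mathrm{TV}(\mu,\pi).$$

The case $\gamma=0$ assumes nothing about $\pi$. Under a log-Sobolev inequality the rate is much better. For the envelope (5), define $h$ by $192C^2h^{1-2\beta}=1-2\beta$. Then $S\ge e^{-1}$ on $[0,h]$, so

$$1-\rho_\gamma=\gamma\int_0^\infty S(\tau)e^{-\gamma\tau}d\tau\ge\tfrac15\min(1,\gamma h). \tag{10}$$

Thus $O_\beta(1+C^{2/(1-2\beta)}/\gamma)$ rounds halve the transient term. The number of modes does not appear.

The mechanism is as follows. Training on $\mu$ instead of $\pi$ gives the wrong control, which produces entropy. A random horizon injects noised buffer samples into the running process at rate $k$, and by convexity this mixing removes entropy. At every point of the state space, the second effect dominates the first (Lemma A.3).

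### 3.4 Unbounded Forces

Now let $\pi$ be a steady state of an arbitrary force $F$, and run Algorithm 1 with an $M$-bounded approximation $\bar F$. Put

$$\delta=\int_0^\infty S(\tau)\int|e^{-\tau\Lambda}(F-\bar F)|^2\,d\pi\,d\tau .$$

**Theorem 3.5 (Unbounded forces).** *Suppose $\pi$ satisfies $\mathrm{PI}(\gamma)$, $\mu^0\ll\pi$, and $W=\int(d\mu^0/d\pi)^3d\pi<\infty$. Then*

$$\mathrm{TV}(\mu^n,\pi)^2\le W\rho_\gamma^n+30\,W^{2/3}\big(n(\varepsilon+\delta)\big)^{1/3}.$$

For the clipping (5), we have $\int SM^2\le1/192$, and therefore

$$\delta\le\frac1{192\,C^2}\int(N-C)_+^2\,d\pi .$$

If $N\in L^{2/(1-2\beta)}(\pi)$, this is $o(C^{-2/(1-2\beta)})$. By (10), any accuracy is then reached by taking $C$ large and $\varepsilon$ small. For $\beta=0$, the force only needs to be square integrable. If $N$ has an exponential moment, the number of rounds is polylogarithmic in the inverse accuracy.

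## 4. Related Works

**Diffusion samplers.** Adjoint Sampling, FAS, the Bridge Matching Sampler (Blessing et al., 2026) and Flow Sampling (Havens et al., 2026) all assume an energy. For gradient forces, the fixed-point property follows from the target score identity (De Bortoli et al., 2024). Stationary references appear in Vargas et al. (2023). Newton Matching (Li et al., 2026) has global and locally quadratic convergence, but its update requires the ratio of the model density to an unnormalized target. To our knowledge, Theorem 3.4 is the first convergence guarantee for an adjoint sampler whose target is specified only by non-reversible dynamics.

**Non-conservative fields.** Flux Matching (Pao-Huang et al., 2026) uses the fact that a field with the correct flux divergence can replace the score, and learns such fields from data. Lemma A.1 shows that the FAS regression produces one from the physical force, at every noise level. Boffi and Vanden-Eijnden (2023) treat non-reversible systems by learning scores along the physical time evolution.

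**Invariant measures of SPDEs.** The factor $2e^{-\tau\Lambda}$ is that of the time-shifted Girsanov method of Mattingly and Suidan (2005), extended by Coe et al. (2025). Our ideal control is a Markov counterpart of their path-dependent shift. Their argument also yields (7) for stationary solutions, so we do not claim that bound as new; it refines one of Bogachev and Röckner (1995). Testing (2) against the Ornstein–Uhlenbeck semigroup appears in Bogachev et al. (2019). Lemma A.2 is a standard entropy computation, as in Bogachev et al. (2016).

**Noising and restarting.** The proximal sampler alternates noising and denoising, and contracts under a log-Sobolev inequality when given exact denoising (Chen et al., 2022). Restarts and random durations appear in Xu et al. (2023) and Bou-Rabee and Sanz-Serna (2017). Here the denoiser is trained on the wrong law, and the horizon distribution is chosen to absorb that error.

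## 5. Conclusion

The FAS regression does not need an energy. With a stationary reference it preserves steady states of non-reversible SPDEs, and with a random horizon it converges to them globally. Our analysis treats the buffer as a probability law and assumes exact simulation of (4). We report no experiments and have not optimized the constant 192. We also do not claim that training is cheaper than one long simulation of (1): its product is a reusable sampler started from Gaussian noise.

## Appendix A. Proofs and Derivations

### A.1 Preliminary

**Truncated divergences.** Let $\psi(s)$ be a positive multiple of $(s\wedge R)^j$, where $R>0$ and $j\in\{1,2,3\}$. Define $f$ by

$$s^2f''(s)=\psi(s),\qquad f(1)=f'(1)=0,$$

and put $A=\sup\psi$ and $B=\sup_s\psi(s)/s$. If $\mu,\pi$ have densities $a,c$ with respect to a measure $\omega$, set

$$D_f(\mu\|\pi)=\int c\,f(a/c)\,d\omega,$$

where the integrand is $af'(\infty)$ at $c=0$. The integrand is convex, homogeneous and continuous on $[0,\infty)^2$. Hence $D_f$ satisfies data processing, is weakly lower semicontinuous, and is continuous in total variation. We also have

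$$f(s)+|sf'(s)|\lesssim1+s,\qquad|f(s)-sf'(s)|\lesssim1+\sqrt s. \tag{11}$$

**Reduction to finite dimensions.** Each one-round estimate below bounds a lower semicontinuous divergence between $\pi$ and the output. This permits three reductions.

1. *We may take $v$ smooth and cylindrical*, meaning that it depends on and takes values in finitely many coordinates. Let $\eta_\tau=\mu_\tau+\pi_\tau+\mathbb P(Z_{-\tau}\in\cdot\,,\,T>\tau)$. Approximate $v/M$ in $L^2(M^2d\tau\,d\eta_\tau)$ by smooth cylindrical maps into the unit ball. The regression errors converge. By Girsanov's theorem, the relative entropy between the path laws for $v$ and an approximation $v'$ is $\mathbb E\int_0^T|v-v'|^2d\tau\to0$. So the outputs converge in total variation.

2. *We may project onto the first $d$ coordinates*, with $d$ large, and then let $d\to\infty$. Write $\Pi$ for the projection. The process $\Pi Z$ solves a closed equation.

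3. *We may replace $T$ by $T\wedge\bar T$* and then let $\bar T\to\infty$. Indeed, the projection of $\mu_{\bar T}$ tends to that of $\nu$ in total variation. Under the infinite horizon, the law of $Z_{-\bar T}$ has relative entropy at most $\int_{\bar T}^\infty M^2$ with respect to $\nu$. So the projected outputs converge in total variation.

Fix $v,d,\bar T$, a buffer law $\mu$ and a steady state $\pi$ of $F$. Let $g_\tau(x,y)$ be the Gaussian density of $\Pi Y_\tau$ given $X=x$. Define

$$m_\tau=\int g_\tau\,d\pi,\qquad r_\tau=\int g_\tau\,d\mu,\qquad u_\tau=\frac1{m_\tau}\int g_\tau\,\Pi e^{-\tau\Lambda}F\,d\pi .$$

These functions are smooth in $(\tau,y)$, and $\|u_\tau\|_{L^2(m_\tau)}\le\|\Pi F\|_{L^2(\pi)}$.

Let $p_\tau$ be the density of $\Pi Z_{-\tau}$ given $T>\tau$. Samples enter the running process with intensity $kSr$, and $S'=-kS$. Therefore

$$-\partial_\tau p=L^*p-2\nabla\cdot(vp)+k(r-p),\qquad p_{\bar T}=r_{\bar T}. \tag{12}$$

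A deterministic horizon $\bar T$ is the case $k=0$. By parabolic regularity and the strong maximum principle, $p$ is smooth and positive for $0<\tau<\bar T$. Put

$$\ell=p/m,\qquad E=mf(\ell),\qquad D_\tau=\int E\,dy,\qquad I_\tau=\int mf''(\ell)|\nabla\ell|^2dy .$$

The function $D_\tau$ is continuous on $(0,\bar T]$. Let $D_0$ be the divergence of the projected output from the projection of $\pi$. Lower semicontinuity gives $D_0\le\liminf_{\tau\downarrow0}D_\tau$.

**Lemma A.1 (Stationarity survives noising).** *We have $-\partial_\tau m=L^*m-2\nabla\cdot(um)$. If $\pi$ satisfies $\mathrm{LSI}(\gamma)$ or $\mathrm{PI}(\gamma)$, so does $m_\tau$.*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^d)$, apply (2) to $P_\tau\varphi$. Since $LP_\tau\varphi=P_\tau L\varphi$ and $\nabla P_\tau\varphi=e^{-\tau\Lambda}P_\tau\nabla\varphi$, we obtain

$$\int(L\varphi+u_\tau\cdot\nabla\varphi)\,m_\tau\,dy=0 .$$

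Thus $L^*m=\nabla\cdot(um)$. Combining this with $\partial_\tau m=L^*m$ gives the equation.

For the second claim, tensorize the inequality over the independent pair $(X,\xi_\tau)$. The constant $1/\gamma$ in front of $(\partial_i\varphi)^2$ becomes

$$\frac{e^{-2\tau\lambda_i}}\gamma+\frac{1-e^{-2\tau\lambda_i}}{\lambda_i}\le\frac1\gamma .\qquad\square$$

**Lemma A.2 (Entropy balance).** *For $0<\theta\le1$,*

$$-\partial_\tau E\le\Delta E-\nabla\cdot J-(1-\theta)mf''(\ell)|\nabla\ell|^2+\theta^{-1}m\psi(\ell)|v-u|^2+kf'(\ell)(r-p),$$

*where $J=-E\Lambda y+2vpf'(\ell)+2um\,(f(\ell)-\ell f'(\ell))$. When integrated against cutoffs $\chi(y/\varrho)$ over a compact subinterval of $(0,\bar T)$, the first two terms tend to zero as $\varrho\to\infty$.*

*Proof.* We have $\partial E=f'\,\partial p+(f-\ell f')\,\partial m$ for any first derivative, and

$$f'\Delta p+(f-\ell f')\Delta m=\Delta E-mf''|\nabla\ell|^2 .$$

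Equation (12) and Lemma A.1 therefore give

$$-\partial_\tau E=\Delta E-\nabla\cdot J-mf''|\nabla\ell|^2+2m\ell f''\,(v-u)\cdot\nabla\ell+kf'(r-p).$$

Apply Young's inequality to the cross term. For the last claim, (11) and Cauchy–Schwarz show that $E$ and $|J|/(1+|y|)$ are integrable over such time intervals. Dominated convergence then applies. $\square$

The next lemma is the main step. Let $G=\Pi e^{-\tau\Lambda}\bar F$, so that $|G|\le M$. Put

$$\bar u=\frac1m\int g_\tau G\,d\pi,\qquad\bar v=\frac1r\int g_\tau G\,d\mu,\qquad\bar E=\int g_\tau\,c\,f(a/c)\,d\omega .$$

Then $\int\bar E\,dy=D_f(\mu\|\pi)$. Define the convexity remainder

$$\mathcal R=\bar E-E-f'(\ell)(r-p).$$

**Lemma A.3 (Convexity pays for the wrong buffer).** *At every $(\tau,y)$,*

$$m\psi(\ell)|v-\bar u|^2\le48M^2\,\mathcal R+4B\,r\,|v-\bar v|^2 .$$

*Proof.* For $s\ge0$,

$$f(\ell s)-f(\ell)-\ell f'(\ell)(s-1)=\int_1^s(s-t)\frac{\psi(\ell t)}{t^2}dt\ge\psi(\ell)\frac{(s-1)^2}{3\max(1,s)}. \tag{13}$$

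For $s\ge1$, this follows from $\psi(\ell t)\ge\psi(\ell)$ and $s-1-\log s\ge(s-1)^2/(2s)$. For $s\le1$, it follows from $\psi(\ell t)\ge t^3\psi(\ell)$ and $\int_s^1(t-s)t\,dt=(1-s)^2(2+s)/6$.

Fix $(\tau,y)$ and consider two densities with respect to $\omega$:

$$\zeta=g_\tau a/p,\qquad\varpi=g_\tau c/m .$$

Their masses are $z=r/p$ and $1$. Let $V=\int|\zeta-\varpi|\,d\omega$. Take $s=\zeta/\varpi$ in (13) and multiply by $\varpi$, extending by continuity where $\varpi=0$. Integration and Cauchy–Schwarz give

$$b:=\frac{\mathcal R}{m\psi(\ell)}\ge\frac13\int\frac{(\zeta-\varpi)^2}{\max(\zeta,\varpi)}d\omega\ge\frac{V^2}{3(1+V)} .$$

If $V\ge1$, then $b\ge1/6$, so $|v-\bar u|^2\le4M^2\le24M^2b$.

If $V\le1$, then $V^2\le6b$ and $z\le2$. Moreover,

$$v-\bar u=\int(v-G)(\varpi-\zeta)\,d\omega+z(v-\bar v).$$

Hence

$$|v-\bar u|^2\le8M^2V^2+2z^2|v-\bar v|^2\le48M^2b+4z|v-\bar v|^2 .$$

In either case, multiply by $m\psi(\ell)$ and use $m\psi(\ell)z\le Bpz=Br$. $\square$

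**Lemma A.4 (One round).** *Let $k=192M^2$, $\gamma\ge0$ and $w(\tau)=S(\tau)e^{-\gamma\tau}$. Put $\mathsf e=16B\varepsilon+4A\delta$. For $0\le\tau<\bar T$,*

$$w(\tau)D_\tau+\frac12\int_\tau^{\bar T}wI\le w(\bar T)D_{\bar T}+\gamma\int_\tau^{\bar T}wD+D_f(\mu\|\pi)\int_\tau^{\bar T}kw+\mathsf e. \tag{14}$$

*In particular,*

$$D_\tau\le D_f(\mu\|\pi)+\mathsf e/S(\tau). \tag{15}$$

*Proof.* Take $\theta=\frac12$ in Lemma A.2. By Lemma A.3,

$$2m\psi(\ell)|v-u|^2\le k\mathcal R+16B\,r|v-\bar v|^2+4A\,m|u-\bar u|^2 .$$

Since $k\mathcal R+kf'(\ell)(r-p)=k(\bar E-E)$, we obtain

$$-\partial_\tau E\le\Delta E-\nabla\cdot J-\tfrac12mf''|\nabla\ell|^2+k(\bar E-E)+16B\,r|v-\bar v|^2+4A\,m|u-\bar u|^2 .$$

Multiply by $w$ and a cutoff, integrate, and remove the cutoff, using $w'=-(k+\gamma)w$. Conditional Jensen and $w\le S$ bound the last two integrals by $16B\varepsilon$ and $4A\delta$. This proves (14).

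For (15), take $\gamma=0$. Then use $D_{\bar T}\le D_f(\mu\|\pi)$ and $\int_\tau^{\bar T}kS=S(\tau)-S(\bar T)$. $\square$

### A.2 Proof of Theorem 3.1

Take $\mu=\pi$ and $k=0$, so that $D_{\bar T}=0$. Apply Lemma A.2 with $\theta=1$ and $\psi(s)=\min(1,s/R)$. Integration and conditional Jensen give

$$D_0\le\int_0^{\bar T}\!\!\int|v-u|^2m\,dy\,d\tau\le\int_0^{\bar T}\!\!\int|v_\tau-v_\tau^\pi|^2d\pi_\tau\,d\tau .$$

As $R\downarrow0$, $f(s)$ increases to $s-1-\log s$, so $D_f(\cdot\|\pi)$ increases to $\mathrm{KL}(\pi\|\cdot)$. The reductions of Section A.1 give (6). If $F$ is $M$-bounded, we may take $v=v^\pi$. $\square$

### A.3 Proof of Proposition 3.2

Let $\mathbb P^\star$ be the reference reweighted to have terminal law $\nu$. It is a Gaussian Markov process with independent coordinates. For $F=0$ and buffer $\nu$, the drift (8) is the Doob transform that generates $\mathbb P^\star$.

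For $\chi\in C_c^\infty(\mathbb R^2)$, define

$$F=(\partial_2\chi,-\partial_1\chi)/\nu(x),$$

where $\nu(x)$ is the Gaussian density. Then $\int F\cdot\nabla\varphi\,d\nu=0$ for smooth $\varphi$, so $\nu$ is a steady state of $\epsilon F$ for every $\epsilon$. It suffices to show that the output of (8), with force $\epsilon F$ and buffer $\nu$, depends on $\epsilon$.

For a polynomial $\varphi$, let $\varphi_t(x)=\mathbb E^\star[\varphi(X_T)\mid X_t=x]$. The added drift is bounded. By Girsanov's theorem and Itô's isometry, the derivative at $\epsilon=0$ of the output expectation of $\varphi$ is

$$\int_0^T\sigma_t^2\,\mathbb E^\star\big[\nabla\varphi_t(X_t)\cdot e^{-(T-t)\Lambda}F(X_T)\big]dt. \tag{16}$$

Let $s_i(t)$ be the reference variance, so that $\dot s_i=\sigma_t^2-2\lambda_is_i$ and $s_i(0)=0$. Given $X_T$, the coordinate $X^i_t$ equals $b_iX^i_T$ plus independent noise, where $b_i=e^{-(T-t)\lambda_i}s_i(t)/s_i(T)$. Under $\mathbb P^\star$, the squared correlation $\varrho_i(t)$ of $X^i_t$ and $X^i_T$ satisfies

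$$\frac{\varrho_i}{1-\varrho_i}=\frac{c_i}{(1-c_i)\lambda_is_i(T)},\qquad c_i(t)=\frac{\int_0^t\sigma_u^2e^{2\lambda_iu}du}{\int_0^T\sigma_u^2e^{2\lambda_iu}du}.$$

So $\varrho_i$ is continuous, strictly increasing, and $O(t)$ near zero.

Take $\varphi$ to be the product of Hermite polynomials for $\nu$ of degrees $j\ge1$ and $1$. Then

$$\mathbb E^\star[\varphi_t(X_t)\mid X_T=x]=\varrho_1^j\varrho_2\,\varphi(x).$$

Differentiating gives $b_i\,\mathbb E^\star[\partial_i\varphi_t(X_t)\mid X_T]=\varrho_1^j\varrho_2\,\partial_i\varphi(X_T)$. Therefore (16) equals

$$-\int\chi\,\partial_1\partial_2\varphi\,dx\;\cdot\int_0^T\sigma_t^2\Big(\frac{s_1(T)}{s_1(t)}-\frac{s_2(T)}{s_2(t)}\Big)\varrho_1^j\varrho_2\,dt .$$

For each $j$, some $\chi$ makes the first factor nonzero. Suppose the second factor vanishes for all $j\ge1$. Polynomials in $\varrho_1$ are dense in $C[0,T]$, so $s_1/s_2$ is constant. Letting $t\downarrow0$ shows that the constant is $1$. The equations for $s_i$ then force $\lambda_1=\lambda_2$, a contradiction. $\square$

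### A.4 Derivation of Example 3.3

For $\mu=\mathcal N(a,I)$, Gaussian conditioning gives

$$v^\mu_\tau(y)=i\omega e^{-\tau}\big(e^{-\tau}y+(1-e^{-2\tau})a\big).$$

The linear part of the drift in (4) is $-I$ plus a skew matrix, so the covariance remains $I$. Put $s=e^{2t}$ and $z(s)=e^t\,\mathbb EZ_t$. In the limit $T\to\infty$,

$$z'(s)=i\omega\big(z(s)+(1-s)a\big),\qquad z(0)=0 .$$

Hence $a'=z(1)=i\omega a\int_0^1ue^{i\omega u}du$, which is the stated value.

### A.5 Proof of Theorem 3.4

**Part (b).** Let $\pi$ be any steady state, and assume $\mathrm{KL}(\mu\|\pi)<\infty$. Take $\psi(s)=s\wedge R$. Then $B=1$ and $\delta=0$, so $\mathsf e=16\varepsilon$. As $R\to\infty$, $D_f$ increases to relative entropy and $I_\tau$ increases to relative Fisher information.

For $\gamma=0$, (14) gives

$$D_0\le D_{\bar T}+\rho_0\,\mathrm{KL}(\mu\|\pi)+16\varepsilon .$$

Both $r_{\bar T}$ and $m_{\bar T}$ tend in $L^1$ to the same Gaussian density, so $D_{\bar T}\to0$. Let $\bar T\to\infty$ and then $R\to\infty$.

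For $\gamma>0$, first let $R\to\infty$ in (14). The integral $\int wD$ remains finite by (15). Lemma A.1 gives $\frac12I_\tau\ge\gamma D_\tau$ for the limiting quantities. Thus

$$D_0\le\big(e^{-\gamma\bar T}+\rho_\gamma\big)\mathrm{KL}(\mu\|\pi)+16\varepsilon .$$

Let $\bar T\to\infty$. In both cases, Section A.1 transfers the bound to $\mathcal H$.

**Part (a).** By Theorem 3.1, every steady state of an $M$-bounded force equals $\mathsf K_\infty^{v^\pi}\nu$. The corresponding path density is the stochastic exponential of a martingale with quadratic variation at most $2\kappa$. Hence

$$\mathrm{KL}(\nu\|\pi)\le\kappa,\qquad\|d\pi/d\nu\|_{L^2(\nu)}^2\le e^{2\kappa}. \tag{17}$$

By (b), the exact iterates from $\mu^0=\nu$ converge to every steady state. So there is at most one.

For existence, let $F^d_i=\mathbb E_\nu[P_{1/d}F_i\mid x_1,\dots,x_d]$ for $i\le d$, and let $F_i^d=0$ otherwise. This force is smooth and bounded, and it is $M$-bounded by convexity. Also $F^d_i\to F_i$ in $L^2(\nu)$.

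The $d$-dimensional equation with force $F^d$ has an invariant law with finite second moment, because $|x|^2$ is a Lyapunov function. Its product with the remaining Gaussian coordinates is a steady state $\pi^d$ of $F^d$. By (17), a subsequence of the densities $d\pi^d/d\nu$ converges weakly in $L^2(\nu)$. Since $L\varphi+F^d\cdot\nabla\varphi$ converges strongly in $L^2(\nu)$, the limit is a probability density satisfying (2).

**Part (c).** For $M$-bounded controls, the integrand in (3) lies in $[0,4M^2]$. So $|\mathcal L_\pi-\mathcal L_\mu|\le4\kappa\,\mathrm{TV}(\mu,\pi)$ on such controls. Theorem 3.1 gives

$$\mathrm{KL}(\pi\|\mathsf K^v_\infty\nu)\le\mathcal L_\pi(v)-\mathcal L_\pi(v^\pi)\le\mathcal L_\mu(v)-\mathcal L_\mu(v^\pi)+8\kappa\,\mathrm{TV}(\mu,\pi).$$

Finally, $\mathcal L_\mu(v^\pi)\ge\mathcal L_\mu(v^\mu)$. $\square$

### A.6 Proof of Theorem 3.5

Put $\eta=\varepsilon+\delta$ and fix $R\ge2$. We use two divergences, $D^{(2)}$ and $D^{(3)}$, generated by

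$$\psi_2(s)=2(s\wedge R)^2,\qquad\psi_3(s)=6(s\wedge R)^3 .$$

Their error terms in Lemma A.4 satisfy $\mathsf e_2\le16R^2\eta$ and $\mathsf e_3\le48R^3\eta$. Integrating $f''$ gives

$$(1-s)_+^2\le f_2(s)\le\min\big\{(s-1)^2,\ (s\wedge R-1)^2+4R(s-R)_+\big\},$$

$$2R^2(s-R)_+\le f_3(s)\le s^3-3s+2 .$$

Both initial divergences are therefore at most $W$. Applying (15) at $\tau=0$ in each round gives

$$D^{(3)}(\mu^j\|\pi)\le W+48jR^3\eta. \tag{18}$$

Within one round, let $t=\int(\ell-R)_+m\,dy$. Then $t\le1$ and $t\le D^{(3)}_\tau/(2R^2)$. The mean of $\ell\wedge R$ under $m$ is $1-t$, so

$$\mathrm{Var}_m(\ell\wedge R)=\int(\ell\wedge R-1)^2m\,dy-t^2\ge D^{(2)}_\tau-5Rt\ge D^{(2)}_\tau-\frac3RD^{(3)}_\tau .$$

The Poincaré inequality from Lemma A.1 now yields

$$\tfrac12I^{(2)}_\tau\ge\int|\nabla(\ell\wedge R)|^2m\,dy\ge\gamma\Big(D^{(2)}_\tau-\frac3RD^{(3)}_\tau\Big).$$

By (15) and $\gamma\int_0^\infty w=1-\rho_\gamma$,

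$$\gamma\int_0^{\bar T}wD^{(3)}\le(1-\rho_\gamma)D^{(3)}(\mu\|\pi)+48R^3\eta .$$

Insert these two bounds in (14), let $\bar T\to\infty$, and undo the reductions:

$$D^{(2)}(\mu^{j+1}\|\pi)\le\rho_\gamma D^{(2)}(\mu^j\|\pi)+\frac{3(1-\rho_\gamma)}RD^{(3)}(\mu^j\|\pi)+160R^2\eta .$$

The lower bound on $f_2$ gives $\mathrm{TV}^2\le D^{(2)}$. Iterating and using (18),

$$\mathrm{TV}(\mu^n,\pi)^2\le W\rho_\gamma^n+\frac{3W}R+304\,nR^2\eta .$$

If $n\eta=0$, let $R\to\infty$. Otherwise take $R=(W/(200n\eta))^{1/3}$. If $R\ge2$, the last two terms sum to at most $5W/R\le30W^{2/3}(n\eta)^{1/3}$. If $R<2$, then $5W/R>1$ because $W\ge1$, and the claim holds trivially. $\square$
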